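# Exact criteria for topology-independent stability of periodic cluster states of threshold-model neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master stability function for cluster states requires commuting coupling matrices, which generic networks do not have. We remove this requirement for periodic cluster states of delay-coupled threshold-model neurons. We assume nonnegative coupling matrices with unit row sums, transversal threshold crossings, and that no spike arrives at the instant its target fires. We obtain necessary and sufficient conditions for a state to be stable on all networks of a class, whatever their size. (i) For reciprocal networks with prescribed spectral gaps, it suffices to test matrices whose dimensions are the numbers of spikes per period. (ii) For directed networks with prescribed mixing rates, the condition is a bound on the 1-radius of the spike-timing response matrices. We then determine how far the usual scalar test, with complex arguments, can be trusted for two populations. It is exact if both fire once per period. If only one does, it remains sufficient after the recurrent mixing rate of the other is divided by 3, and this constant is sharp. If both burst, no constant works in general. The examples that prove sharpness use specially constructed neurons.

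## I. Introduction

The master stability function (MSF) [1] separates the dynamics of the nodes of a network from its topology, so that one calculation covers many networks. It has been extended to synchronized groups [2,3], and Ladenbauer *et al.* [4] carried it over to threshold-model neurons with delays. For an excitatory and an inhibitory population they found phase-lagged, multi-spike and bursting cluster states whose MSF is negative on a whole square of eigenvalues. This suggests that these states are stable regardless of topology.

As Ref. [4] points out, the argument requires the intra-group and inter-group coupling matrices to commute. Symmetry reduction and simultaneous block diagonalization [5–8] dispense with commutativity, but for a generic network they leave a block of nearly full size. A recent extension to heterogeneous networks [9] again relies on simultaneous diagonalization. Results for arbitrary connectivity are known for one-variable neurons with couplings of a single sign [10], and random excitatory-inhibitory networks have been analyzed directly [11].

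In this contribution we determine exactly when a periodic cluster state with nondegenerate spike times is stable on all reciprocal networks with given spectral gaps (Theorem 1). We do the same for all directed networks with given mixing rates (Theorem 2). We then show that the numbers of spikes per period govern whether the commuting case gives the right answer (Theorem 3).

Several tools are borrowed. Linearization in the spike times goes back to Ref. [12]. The compression in Sec. IV underlies the block numerical range [13] and is standard for linear matrix inequalities [14]. In robust control it is known that scalar and operator uncertainties can lead to different tests, and that operator uncertainties admit exact convex or Perron-root tests [15–18]. The 1-radius and its invariant convex bodies come from Refs. [19,20]. The constant 3 is Bohr's [21], and its relevance to contractions outside Hilbert space is known [22]. What is new here is that the worst cases are attained by finite, time-independent networks with positive weights, that the tests have sizes fixed by spike counts, and that the resulting bounds are sharp for threshold-model neurons.

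> **SUMMARY**
>
> The wiring of a cortical circuit is rarely known in detail, so one would like to certify a rhythm for all wirings at once. For several populations, the standard method handles only connection patterns that share their eigenvectors.
>
> We give exact tests without this restriction for periodic rhythms. A neuron that fires $m$ spikes per cycle sends only $m$ numbers to its targets, and the size of the tests depends on $m$ but not on the number of neurons. When every neuron fires once per cycle, scalar calculations find the worst case. For bursting neurons they can miss it entirely.

## II. Network model

Consider finitely many populations, labelled $k,l$, of $N_k$ identical neurons each. Neuron $i$ of population $k$ obeys

$$\dot{\mathbf x}_i^k=\mathbf f^k(\mathbf x_i^k)+\sum_l \mathbf h^{kl}(\mathbf x_i^k)\,u_i^{kl},\tag{1}$$

$$\dot u_i^{kl}=-\frac{u_i^{kl}}{\tau_s^{kl}}+\sum_{j=1}^{N_l}c_{ij}^{kl}\sum_{t_j}\delta(t-t_j-\tau^{kl}).\tag{2}$$

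Here $t_j$ runs over the spike times of neuron $j$ of population $l$, and $\tau^{kl},\tau_s^{kl}>0$. A neuron spikes and is reset according to

$$\mathbf x_i^{k,+}=\mathbf g^k(\mathbf x_i^k)\qquad\text{if }\varphi^k(\mathbf x_i^k)=0.\tag{3}$$

All functions are smooth. The adaptive exponential integrate-and-fire (aEIF) network of Ref. [4] is the case $\mathbf x=(V,w)$, $\mathbf h^{kl}=(\lambda^{kl},0)$. Conductance-based synapses are also included.

A *network* is a family of matrices $C^{kl}=(c^{kl}_{ij})$ with nonnegative entries and unit row sums. The sign and strength of a projection are carried by $\mathbf h^{kl}$. The all-to-all network has $C^{kl}=J$, the matrix with constant entries $1/N_l$.

In a *cluster state* all neurons of a population follow the same trajectory. Because of the unit row sums, the same cluster state exists on every network. We call a periodic cluster state *stable* if the Floquet multiplier 1, which belongs to time shifts, is simple and all other multipliers lie inside the unit circle. We assume throughout:

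**(A1)** The state has period $T$, and population $k$ fires $m_k\ge1$ spikes per period. Thresholds are crossed transversally, and no spike arrives at a population at an instant when that population fires.

**(A2)** The state is stable on the all-to-all network with $N_k\ge2$.

Assumption (A1) excludes the ordering problem for coincident events [23], as does Ref. [4]. Assumption (A2) loses nothing, because the all-to-all network belongs to every class considered below.

## III. Master stability equations for arbitrary coupling matrices

Choose the origin of time away from all spikes and arrivals. Let $\boldsymbol\xi^k_{i,n}$ be the deviation of $(\mathbf x_i^k,u_i^{kl})$ from the cluster state at time $nT$. Let $\boldsymbol\theta^k_{i,n}\in\mathbb R^{m_k}$ list the shifts of the neuron's spikes in the following period, and put $\mathbf v^{kl}_{i,n}=\sum_jc^{kl}_{ij}\boldsymbol\theta^l_{j,n}$. To first order (see Appendix I),

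$$\begin{aligned}
\boldsymbol\xi^k_{i,n+1}&=M^k\boldsymbol\xi^k_{i,n}+\sum_{l,\nu}B^{kl}_\nu\mathbf v^{kl}_{i,n-\nu},\\
\boldsymbol\theta^k_{i,n}&=E^k\boldsymbol\xi^k_{i,n}+\sum_{l,\nu}D^{kl}_\nu\mathbf v^{kl}_{i,n-\nu}.
\end{aligned}\tag{4}$$

The sums over $\nu\ge0$ are finite, and the matrices do not depend on the network. The remainder is quadratic in the maximum norm, uniformly over all networks. Hence a stable state is orbitally asymptotically stable, and a multiplier outside the unit circle implies instability.

Perturbations that are constant within each population form an invariant subspace. Their dynamics is the same on every network and is controlled by (A2). The multipliers on the quotient space are the *transverse* multipliers.

Let $\Gamma^{kl}$ be the map induced by $C^{kl}$ on vectors modulo constants. We identify these with vectors of mean zero and use the root-mean-square norm. The all-to-all network has $\Gamma=0$, so (A2) implies that each $M^k$ has spectral radius less than 1.

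The $m_k\times m_l$ *response matrices*

$$K^{kl}(z)=\sum_\nu z^\nu\left[D^{kl}_\nu+zE^k(I-zM^k)^{-1}B^{kl}_\nu\right]\tag{5}$$

are therefore holomorphic near $|z|\le1$. Insert a solution proportional to $z^{-n}$ into Eq. (4) and eliminate $\boldsymbol\xi$. This shows that, for $0<|z|\le1$, the number $1/z$ is a transverse multiplier if and only if

$$L(z,\Gamma)=I-\big(K^{kl}(z)\otimes\Gamma^{kl}\big)_{k,l}\tag{6}$$

is singular. A spike is influenced only by strictly earlier spikes, so $K(0)$ is strictly triangular in the temporal order and $L(0,\Gamma)$ is invertible.

Equation (6) makes sense for any tuple $\Gamma$ of complex matrices of compatible sizes. We call the tuple *stable* if $L(z,\Gamma)$ is invertible for $|z|\le1$. The MSF of Ref. [4] tests the scalar tuples

$$\Gamma^{\mathcal{EE}}=\Gamma^{\mathcal{II}}=\gamma_1,\qquad\Gamma^{\mathcal{EI}}=\Gamma^{\mathcal{IE}}=\gamma_2.$$

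## IV. Stability of cluster states on reciprocal networks

A network is *reciprocal* if $c^{kl}_{ij}/N_k=c^{lk}_{ji}/N_l$. In this case $\Gamma^{lk}=(\Gamma^{kl})^*$. Fix radii $0<r_{kl}=r_{lk}\le1$, and let $\mathcal R(r)$ be the class of reciprocal networks, of all sizes, with $\|\Gamma^{kl}\|<r_{kl}$.

For radii 1 this requires only that the graphs within populations be connected and non-bipartite, and that the bipartite graphs between populations be connected. Sparse and spatially local networks are thus included.

A *test tuple* consists of complex $m_k\times m_l$ matrices with $\Gamma^{lk}=(\Gamma^{kl})^*$ and $\|\Gamma^{kl}\|<r_{kl}$.

**Theorem 1.** *Assume (A1) and (A2). For $0<|z|\le1$ the following are equivalent.*

*(a) $1/z$ is a transverse multiplier of some network in $\mathcal R(r)$.*

*(b) $L(z,\Gamma)$ is singular for some test tuple.*

*(c) For some $0<q<1$ there are $m_k\times m_k$ matrices $G_k\succeq0$ and $m_l\times m_k$ matrices $W_{lk}=W_{kl}^*$ such that*

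$$\sum_k\operatorname{tr}G_k=1,\qquad G_k=\sum_lK^{kl}(z)W_{lk},\qquad
\begin{pmatrix}qr_{kl}G_l&W_{lk}\\W_{kl}&qr_{kl}G_k\end{pmatrix}\succeq0.\tag{7}$$

*The state is stable on all of $\mathcal R(r)$ if and only if all test tuples are stable, or equivalently, if (c) fails for every $|z|=1$. In that case, for each $q<1$, transverse solutions of Eq. (4) decay exponentially with constants that are uniform over all reciprocal networks with $\|\Gamma^{kl}\|\le qr_{kl}$.*

For fixed $z$ and $q$, Eq. (7) is a semidefinite feasibility problem. Its size depends neither on the number of neurons nor on the dimension of the neuron model.

To show that every test tuple matters, we use the following lemma, which is proved in Appendix II A.

**Lemma 1.** *Let $\Gamma$ be a tuple of any size with $\Gamma^{lk}=(\Gamma^{kl})^*$ and $\|\Gamma^{kl}\|<r_{kl}$. Up to unitary equivalence, $\Gamma$ is a direct summand of the transverse tuple of a network in $\mathcal R(r)$ with strictly positive weights.*

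*Proof of Theorem 1.* A vector $\boldsymbol\theta$ in the domain of $L(z,\Gamma)$ consists, for each population $k$, of $m_k$ patterns across that population, one for each spike. Let $\Pi_k$ be the orthogonal projection onto their span, and put $\tilde\Gamma^{kl}=\Pi_k\Gamma^{kl}\Pi_l$. The projection $\Pi=\bigoplus_kI\otimes\Pi_k$ fixes $\boldsymbol\theta$, so

$$\Pi\,L(z,\Gamma)\boldsymbol\theta=L(z,\tilde\Gamma)\boldsymbol\theta.\tag{8}$$

Compression preserves the adjoint relations and does not increase norms. The range of $\Pi_k$ has dimension at most $m_k$. Restricted to these ranges and padded with zeros, $\tilde\Gamma$ is therefore a test tuple. Applying Eq. (8) to a null vector shows that (a) implies (b). Lemma 1 gives the converse.

Write a null vector in (b) as a family of matrices $X_k$ with $X_k=\sum_lK^{kl}X_l(\Gamma^{kl})^T$. After normalization,

$$G_k=X_kX_k^*,\qquad W_{lk}=X_l(\Gamma^{kl})^TX_k^*$$

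solve Eq. (7).

Conversely, given a solution of Eq. (7), define $(\Gamma^{kl})^T=G_l^{-1/2}W_{lk}G_k^{-1/2}$, using pseudoinverses. The block inequality gives $\|\Gamma^{kl}\|\le qr_{kl}$ and $W_{lk}=G_l^{1/2}(\Gamma^{kl})^TG_k^{1/2}$. The adjoint relations follow from $W_{lk}=W_{kl}^*$. Multiplying the middle condition of Eq. (7) by $G_k^{-1/2}$ on the right shows that $X_k=G_k^{1/2}$ is a null vector. Thus (b) and (c) are equivalent.

Suppose that $\det L(z,\Gamma)$ has a zero in the closed unit disc. Since $L(z,0)=I$, the argument principle shows that $\det L(z,t\Gamma)$ has a zero on the unit circle for some $t\in(0,1]$. It is therefore enough to examine $|z|=1$.

Finally, suppose that all test tuples are stable. By compactness there are $R>1$ and $c$ such that $\|L(z,\tilde\Gamma)^{-1}\|\le c$ for $|z|\le R$ and all test tuples with norms at most $qr_{kl}$. By Eq. (8), the same bound holds for all reciprocal networks with these norms. Appendix I B turns this into uniform decay. ∎

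The equivalence of (a) and (b) also holds, with the same proof, if reciprocity and the adjoint relations are both dropped.

## V. Stability of cluster states on directed networks

A general directed network can have $\|\Gamma^{kl}\|>1$, so we describe it by how fast it mixes. For a matrix with unit row sums let

$$\Delta(C)=\tfrac12\max_{i,i'}\sum_j|c_{ij}-c_{i'j}|.$$

This coefficient is submultiplicative. Applying $C$ to a family of vectors multiplies its diameter by at most $\Delta(C)$ [24].

For a path $\pi=(k_0,\dots,k_n)$ of length $|\pi|=n$, write $C_\pi=C^{k_0k_1}\cdots C^{k_{n-1}k_n}$. Define $K_\pi$, $\Gamma_\pi$ and $r_\pi$ in the same way. The radii $r_{kl}\in(0,1]$ need not be symmetric now. We call a network *$r$-mixing* if there are $c$ and $q<1$ such that

$$\Delta(C_\pi)\le c\,q^{|\pi|}r_\pi\qquad\text{for all }\pi.\tag{9}$$

For one population, this says that the transverse eigenvalues lie in the open disc of radius $r$. For radii 1, it holds whenever all sufficiently long products $C_\pi$ have a positive column. Every network in $\mathcal R(r)$ is $r$-mixing.

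Define

$$S_n(z)=\sum_{|\pi|=n}r_\pi\|K_\pi(z)\|,\qquad\rho(z)=\lim_{n\to\infty}S_n(z)^{1/n}.\tag{10}$$

The limit exists and equals the infimum, because $S_{n+n'}\le S_nS_{n'}$. Up to normalization, $\rho$ is the 1-radius of the matrices $r_{kl}K^{kl}$ [19,20].

**Theorem 2.** *Assume (A1) and (A2). For $0<|z|\le1$, the number $1/z$ is a transverse multiplier of some $r$-mixing network if and only if $\rho(z)>1$. The state is stable on all $r$-mixing networks if and only if*

$$\rho(z)\le1\qquad\text{for all }|z|=1.\tag{11}$$

*In that case there is $\varepsilon>0$ such that every solution of Eqs. (1)–(3) that starts within $\varepsilon$ of the cluster state converges exponentially to a time shift of it. The distance is the maximum over all neurons and spikes in transit. The number $\varepsilon$ depends on the network only through $c$ and $q$ in Eq. (9).*

*Proof.* Measure a transverse vector by its largest diameter within a population. The blocks of $(I-L)^n$ are sums of terms $K_\pi\otimes\Gamma_\pi$, so

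$$\|(I-L(z,\Gamma))^n\|\le\sum_{|\pi|=n}\|K_\pi(z)\|\,\Delta(C_\pi)\le c\,q^nS_n(z).\tag{12}$$

If $\rho(z)\le1$, the Neumann series converges and $L$ is invertible. If $\rho(z)>1$, Appendix II B constructs a network with $\Delta(C^{kl})<r_{kl}$ and transverse multiplier $1/z$.

For that network, the matrices $tC^{kl}+(1-t)J$ with $0\le t\le1$ are also $r$-mixing and have transverse tuple $t\Gamma$. As in Theorem 1, one of these networks has a transverse multiplier on the unit circle. Thus Eq. (11) is equivalent to $\rho\le1$ on the closed disc.

Assume this, and take $q<q'<1$. Each point of the closed disc has a neighborhood on which $S_n<(q')^{-n}$ for some $n$. Compactness and submultiplicativity give $R>1$ and $c'$ such that $S_n(z)\le c'(q')^{-n}$ for all $n$ and all $|z|\le R$. By Eq. (12), $L^{-1}$ is then bounded on $|z|\le R$, uniformly over the networks satisfying Eq. (9). Appendix I B derives the nonlinear statement from this bound. ∎

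The nonlinear statement also tolerates slow plasticity, an application proposed in Ref. [4]. The matrices that deliver the spikes may change from period to period, provided each frozen network satisfies Eq. (9) with the same constants. The change of each row per period must be sufficiently small in the $\ell^1$ norm, with a bound that does not depend on the network size.

## VI. Validity of the scalar master stability function

We say that the *scalar test* holds with radii $r$ if all tuples of complex numbers with $|\gamma^{kl}|<r_{kl}$ are stable. For radii 1 this includes the open unit square of Ref. [4]. The scalar test is always necessary for Eq. (11), since $\rho\le1$ makes the Neumann series for $L(z,\gamma)^{-1}$ converge.

**Theorem 3.** *Consider cluster states satisfying (A1) and (A2). In parts (b)–(d) there are two populations, $\mathcal E$ and $\mathcal I$.*

*(a) If every population fires once per period, the scalar test is equivalent to stability on all $r$-mixing networks.*

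*(b) If $m_{\mathcal E}=1$, the scalar test implies stability on all networks that are mixing with radii $(r_{\mathcal{EE}},r_{\mathcal{EI}},r_{\mathcal{IE}},r_{\mathcal{II}}/3)$. The factor $1/3$ cannot be increased, even for $m_{\mathcal I}=2$.*

*(c) For every $\varepsilon>0$ there is a state with $m_{\mathcal E}=4$ and $m_{\mathcal I}=3$ that passes the scalar test with radii 1 but is unstable on every reciprocal network with*

$$\big\|\,[C^{\mathcal{EE}},\,C^{\mathcal{EI}}C^{\mathcal{IE}}]\,\big\|>\varepsilon.$$

*Hence no fixed reduction of the radii makes the scalar test sufficient in general.*

*(d) For every $n\ge2$ there is a state with $m_{\mathcal E}=3n+1$ and $m_{\mathcal I}=2n+1$ that is unstable on some network in $\mathcal R(1)$, although every tuple of sizes less than $n$ with $\Gamma^{lk}=(\Gamma^{kl})^*$ and $\|\Gamma^{kl}\|<1$ is stable. The sizes in Theorem 1 must therefore grow linearly with the spike counts.*

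*Proof.* In (a), $\rho(z)$ is the Perron root of the matrix $(r_{kl}|K^{kl}(z)|)$. If it exceeds 1, the scalars $\gamma^{kl}=r_{kl}e^{-i\arg K^{kl}(z)}/\rho(z)$ make $L$ singular. So the scalar test implies Eq. (11).

For (b), put $g_n=K^{\mathcal{EI}}(K^{\mathcal{II}})^nK^{\mathcal{IE}}$, which is a scalar. We claim that $\rho\le1$ if and only if $r_{\mathcal{II}}K^{\mathcal{II}}$ has spectral radius at most 1 and

$$r_{\mathcal{EE}}|K^{\mathcal{EE}}|+r_{\mathcal{EI}}r_{\mathcal{IE}}\sum_{n\ge0}r_{\mathcal{II}}^n|g_n|\le1.\tag{13}$$

To see this, cut each path at its visits to $\mathcal E$. Since $m_{\mathcal E}=1$, the norm of $K_\pi$ is the product of the norms of the pieces. Give each step an extra weight $t<1$.

The paths that stay in $\mathcal I$ have finite total weight for all $t<1$ exactly when the spectral radius condition holds. The initial and final pieces then have finite total weight too. Let $\ell(t)$ be the total weight of the pieces between consecutive visits. Then $\sum_nt^nS_n$ converges exactly when $\ell(t)<1$. The left side of Eq. (13) is $\ell(1)$. Since $\ell(t)\le t\,\ell(1)$ and $\ell(t)\uparrow\ell(1)$, the claim follows.

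Now assume the scalar test and absorb the radii into $K$. Setting all scalars but $\gamma^{\mathcal{II}}$ to zero shows that $K^{\mathcal{II}}$ has spectral radius at most 1. Thus $g(\gamma)=\sum_ng_n\gamma^n$ is holomorphic for $|\gamma|<1$. The Schur complement

$$1-\gamma^{\mathcal{EE}}K^{\mathcal{EE}}-\gamma^{\mathcal{EI}}\gamma^{\mathcal{IE}}g(\gamma^{\mathcal{II}})$$

does not vanish for scalars in the open unit disc. Hence $|g|\le1-|K^{\mathcal{EE}}|$ there.

Bohr's theorem [21] states that $|g|\le b$ on the unit disc implies $\sum_n3^{-n}|g_n|\le b$. This gives Eq. (13) with the last radius divided by 3.

The examples for (b), (c) and (d) are given in Appendix III. For the last sentence of (c), note that by Lemma 1 every class $\mathcal R(r)$ contains a network with nonzero commutator. ∎

For two populations that each fire once per period, Theorem 1 takes a simple form. The state is stable on all of $\mathcal R(1)$ if and only if

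$$(1-\gamma_{\mathcal E}K^{\mathcal{EE}})(1-\gamma_{\mathcal I}K^{\mathcal{II}})\ne\sigma^2K^{\mathcal{EI}}K^{\mathcal{IE}}\tag{14}$$

for all $|z|\le1$ and all $(\gamma_{\mathcal E},\gamma_{\mathcal I},\sigma)$ in the cube $(-1,1)^3$. The square of Ref. [4] is the slice $\gamma_{\mathcal E}=\gamma_{\mathcal I}$. One additional real parameter thus accounts for all non-commuting networks in this class. Appendix III shows that this parameter is needed.

## VII. Conclusion

For periodic cluster states satisfying (A1), we have characterized topology-independent stability on reciprocal and on directed networks without any commutativity assumption. Both criteria use only the response matrices (5), which are computed once from the cluster state. They are exact for classes of networks, and for a single network they are sufficient conditions.

The criteria apply to the aEIF model and indicate what must be computed for the kinds of state found in Ref. [4]. One-to-one locking on reciprocal networks requires the cube (14). If only one population fires repeatedly, Eq. (13) gives an explicit test for directed networks. States in which both populations burst are covered by Eq. (7) or Eq. (11).

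We have not evaluated these tests for the parameter sets of Ref. [4]. Our counterexamples use neurons built for the purpose, so it remains open how large the error of the scalar test can be for aEIF neurons themselves.

## Appendix I: Variational equation

### A. Transition conditions

Let $\varepsilon$ bound all deviations and all shifts of spikes emitted so far. Between events, Eqs. (1) and (2) are smooth and are linearized as usual.

By (A1), no input arrives within $O(\varepsilon)$ of a neuron's own spike. The implicit function theorem gives the shift of this spike as

$$-\frac{D\varphi\,\delta\mathbf x}{D\varphi\,\dot{\mathbf x}}+O(\varepsilon^2).$$

The deviation after the reset is a smooth function of the deviation before it. Its derivative is the transition matrix at discontinuities of Ref. [4].

Now consider an arrival at nominal time $t_a$, with presynaptic shifts $\theta_j$ and $v=\sum_jc_{ij}\theta_j$. For $|t-t_a|\le\varepsilon$,

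$$\delta u_i(t)=\sum_jc_{ij}\left[\mathbf 1_{t\ge t_a+\theta_j}-\mathbf 1_{t\ge t_a}\right]+O(\varepsilon).$$

The sum is bounded by 1 and has integral $-v$, whatever the order of the arrivals. During this window $\mathbf x_i$ stays within $O(\varepsilon)$ of the cluster value $\mathbf x_s(t_a)$. Up to $O(\varepsilon^2)$ we obtain

$$\delta\mathbf x^+=\delta\mathbf x-\mathbf h(\mathbf x_s(t_a))\,v,\qquad\delta u^+=\delta u+v/\tau_s.\tag{A.1}$$

The effects of simultaneous arrivals from different populations add. Composing the finitely many events of one period gives Eq. (4). We used only that the rows of $C^{kl}$ are probability vectors, so all constants are independent of the network.

### B. Uniform decay

Suppose that $\|L(z,\Gamma)^{-1}\|\le c$ for $|z|\le R$, in the norm of Sec. IV or of Sec. V. Decrease $R>1$ so that the matrices $RM^k$ have spectral radius less than 1.

By Eq. (4), the transverse generating function $\hat{\boldsymbol\theta}(z)=\sum_{n\ge0}\boldsymbol\theta_nz^n$ satisfies $L\hat{\boldsymbol\theta}=\boldsymbol\phi$. Here $\boldsymbol\phi$ is holomorphic on $|z|\le R$ and bounded by a fixed multiple of the transverse initial data. Cauchy's estimate gives $\boldsymbol\theta_n=O(R^{-n})$, and Eq. (4) then gives the same bound for $\boldsymbol\xi_n$. This completes the proof of Theorem 1.

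In the setting of Theorem 2, the quantities that decay are the diameters within the populations. Select one neuron from each population. These neurons obey Eq. (4) for $N_k=1$, with a forcing bounded by a multiple of the diameters. By (A2), they converge exponentially to a time shift. Hence all neurons do, with uniform constants.

We can therefore choose $n_0$, independently of the network, such that a linearized perturbation of size $\varepsilon$ is, after $n_0$ periods, within $\varepsilon/4$ of a time shift of size $O(\varepsilon)$. The nonlinear terms add $O(\varepsilon^2)$. For small $\varepsilon$, the true solution is thus within $\varepsilon/2$ of a shifted cluster state. We move the origin of time by this shift and repeat. The distances and the shifts decrease geometrically, which proves convergence.

If the rows change by at most $\eta$ per period, the $n_0$ steps acquire an additional error $O(\eta\varepsilon)$. The same argument applies for small $\eta$.

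## Appendix II: Construction of networks

### A. Reciprocal networks

We prove Lemma 1. Pad $\Gamma$ with zeros to a common size, and replace each complex entry by the corresponding real $2\times2$ block. This gives a real $n\times n$ tuple, $n\ge2$, that is unitarily equivalent to the direct sum of the padded tuple and its complex conjugate. So we may assume that $\Gamma$ is real.

Fix $k,l$, omit them from the notation, and choose $\|\Gamma\|<s<r$. The unit ball of the operator norm is the convex hull of the orthogonal matrices, so we can write $\Gamma/s$ as a convex combination $\sum_a\lambda_aO_a$. On functions on the unit sphere of $\mathbb R^n$, with its uniform probability measure, define

$$(U\psi)(x)=s\sum_a\lambda_a\psi(O_a^Tx)+(1-s)\int\psi.$$

The map $v\mapsto\psi_v=\sqrt n\langle v,\cdot\rangle$ is an isometry, and

$$U\psi_v=\psi_{\Gamma v},\qquad U^*\psi_v=\psi_{\Gamma^Tv}.$$

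For $k<l$ we take $U^{lk}=(U^{kl})^*$. For $k=l$ we replace $U$ by $(U+U^*)/2$.

Partition the sphere into $N$ cells of equal measure and diameter at most $\eta$ [25]. The cells will be the neurons of each population. Let $P$ be averaging over the cells, and regard $C_0=PUP$ as an $N\times N$ matrix. It has unit row and column sums, entries at least $(1-s)/N$, and norm at most $s$ on vectors of mean zero.

This matrix contains $\Gamma$ only approximately, so we correct it. Orthonormalizing the map $v\mapsto P\psi_v$ gives an isometry $\Phi$ from $\mathbb R^n$ into the mean-zero vectors of $\mathbb R^N$, with $\sup|\Phi v-\psi_v|=O(\eta)|v|$. Since $U$, $U^*$ and $P$ are contractions in the supremum norm, the matrices

$$C_0\Phi-\Phi\Gamma,\qquad C_0^*\Phi-\Phi\Gamma^T$$

have entries $O(\eta)$. Put $\Pi=\Phi\Phi^*$ and

$$C=\Phi\Gamma\Phi^*+(I-\Pi)C_0(I-\Pi).\tag{A.2}$$

The entries of $\Phi^*=\Phi^T/N$ are $O(1/N)$. Each of $C_0\Pi$, $\Pi C_0$ and $\Pi C_0\Pi$ therefore differs from $\Phi\Gamma\Phi^*$ by entries $O(\eta/N)$. It follows that $C-C_0$ has entries $O(\eta/N)$, and so $C$ is positive for small $\eta$.

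By construction, $C$ has unit row sums and transverse norm at most $s$, and it contains $\Gamma$ as a direct summand. We use the same $\Phi$ for all $k,l$. Equation (A.2) respects adjoints, so the network is reciprocal. ∎

### B. Directed networks

Suppose that $\rho(z)>1$. Choose $q<1$ with $q\rho(z)>1$, and regard $A^{kl}=qr_{kl}K^{kl}(z)$ as operators on $\bigoplus_k\mathbb C^{m_k}$. Call this family *irreducible* if it has no proper nonzero invariant subspace of the form $\bigoplus_kV_k$.

We first reduce to the irreducible case. If there is such an invariant subspace, all $A^{kl}$ are block triangular. Then $\det L$ is the product of the determinants belonging to the two diagonal families. Their path sums $S_n'$ and $S_n''$ bound the full path sum by

$$S_n'+S_n''+\text{const}\sum_{j<n}S_j'S_{n-1-j}''.$$

So one of the two families has growth rate greater than 1. Repeating this step, we may assume that $A$ is irreducible. Some dimensions $m_k$ may then be zero.

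For a family $Y=(Y_k)$ of sets, define $(\mathcal AY)_k=\sum_lA^{kl}Y_l$, where all sums of sets are Minkowski sums. Let each $Y_k$ be a centrally symmetric real polytope containing the unit ball of $\mathbb C^{m_k}$. With $n_0=\sum_km_k$, put $Z=\sum_{j=0}^{n_0}\mathcal A^jY$.

Let $y$ be a unit vector in one of the spaces $\mathbb C^{m_k}$. By irreducibility, the vectors $A_\sigma^*y$ for paths with $|\sigma|\le n_0$ span the whole space. By compactness there is $c_0>0$ such that

$$\sum_{|\sigma|\le n_0}|B^*A_\sigma^*y|\ge c_0\|B\|$$

for all such $y$ and all operators $B$. The support function of $(\mathcal A^nZ)_k$ in the direction $y$ is therefore at least

$$\sum_{|\pi|=n}\sum_{|\sigma|\le n_0}|A_\pi^*A_\sigma^*y|\ge c_0\sum_{|\pi|=n}\|A_\pi\|.$$

The right side tends to infinity, so $\mathcal A^nZ\supset Z$ for some $n$. Consequently, the centrally symmetric polytopes $X=\sum_{j=0}^{n-1}\mathcal A^jZ$ satisfy

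$$X_k\subset\sum_lA^{kl}X_l.\tag{A.3}$$

Take the vertices $\boldsymbol\theta^k_i$ of $X_k$ as the neurons of population $k$. By Eq. (A.3), there are nonnegative matrices $\tilde C^{kl}$ with unit row sums such that

$$\boldsymbol\theta^k_i=\sum_lA^{kl}\sum_j\tilde c^{kl}_{ij}\boldsymbol\theta^l_j.$$

Set $C^{kl}=qr_{kl}\tilde C^{kl}+(1-qr_{kl})J$. Then $\Delta(C^{kl})\le qr_{kl}$. The vertices of each polytope sum to zero, so

$$\boldsymbol\theta^k_i=\sum_lK^{kl}(z)\sum_jc^{kl}_{ij}\boldsymbol\theta^l_j.$$

At least one polytope has more than one vertex. Hence $\boldsymbol\theta$ is nonzero modulo constants, and $L(z,\Gamma)$ is singular. ∎

## Appendix III: Construction of neurons

### A. Realization of a prescribed response

Here $z$ also denotes the delay by one period.

**Lemma 2.** *Let $H^k(z)$ and $F^{kl}(z)$ be real matrix polynomials that vanish at $z=0$. Suppose that the recursion*

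$$\boldsymbol\theta^k=H^k(z)\boldsymbol\theta^k+\sum_lF^{kl}(z)\mathbf v^{kl}\tag{A.4}$$

*is solved by a common constant shift of all spikes. Suppose also that each $I-H^k(z)$ is invertible for $|z|\le1$, and that the only zero there of $\det(I-\operatorname{diag}(H^k)-(F^{kl}))$ is a simple zero at $z=1$. Then there is a model (1)–(3) with a cluster state that satisfies (A1) and (A2) and has $K^{kl}=(I-H^k)^{-1}F^{kl}$.*

*Proof.* Place all spike times in $(0,T/2)$. Choose a common delay less than $T/2$ such that no arrival coincides with a spike. All spikes of one period then arrive before the next period begins.

We use a perfect integrator with an adaptive threshold. Its voltage obeys $\dot V=1$ and is reset to 0. A counter $\sigma$ is constant between spikes and is advanced cyclically at each spike. All functions are taken locally constant in $\sigma$ near the integers. Let $T_\sigma$ be the nominal length of the current interspike interval.

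Consider an arrival $a$ that nominally occurs at $V=V_a$ and $\sigma=\sigma_a$. Choose a smooth function $\psi_a$ that equals $V-V_a$ near $V_a$. Its support must be small enough to contain no spike and no other arrival from the same population. While $\sigma=\sigma_a$, let a variable $w_a$ obey

$$\dot w_a=\left[\psi_a(V)/\tau_s-\psi_a'(V)\right]u,$$

starting from zero, where $u$ is the input from that population.

Integration by parts and Eq. (2) show that the final value of $w_a$ is $\sum_jc_{ij}\psi_a(V(t_j+\tau))$. This is the averaged shift of the arriving spikes minus the shift of the neuron's own last spike. At each spike, these values and the deviation $V-T_\sigma$ are entered into a finite shift register, and the $w_a$ are reset to zero.

In Eq. (A.4), the coefficients that determine the next spike sum to 1. The required deviation of the current interval is therefore a linear combination of differences between earlier shifts and the shift of the last spike. Each such difference is a signed sum of recorded values. So the required deviation is a linear function $\ell_\sigma(\mathbf w)$ of the register and the variables $w_a$.

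Take

$$\varphi=V-T_\sigma-\chi_\sigma(V)\,\ell_\sigma(\mathbf w),$$

where the smooth function $\chi_\sigma$ equals 1 near $T_\sigma$ and vanishes on the supports of the $\psi_a$ of that interval. The nominal spike times then form a cluster state satisfying (A1).

Once the register has been overwritten, nearby solutions obey Eq. (A.4) exactly, and their states are determined by recent shifts and by $u$. The only additional nonzero multiplier is the synaptic one, $e^{-T/\tau_s}$. The hypotheses now give (A2) and the formula for $K$. ∎

### B. Examples

We write $x$ for variables of $\mathcal E$ and $y$ for variables of $\mathcal I$. The variables $x_0,y_0$ are the shifts of the first spikes. All other variables are shifts relative to the first spike of the same neuron. A common time shift therefore has $x_0=y_0$ and all other variables zero. This change of basis affects neither $\det L$ nor $\rho$.

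Put $P=(1+z)^2/4$ and $Q=(1-z)^2/4$. Then $|P|+|Q|\le1$ for $|z|\le1$.

*Sharpness in Theorem 3(b).* For $0<\alpha,\beta<1$ take

$$\begin{aligned}
x_0&=z\Gamma^{\mathcal{EI}}\left[\left(P+\tfrac\beta\alpha Q\right)y_0-\tfrac{\beta(1-\alpha^2)}\alpha\,y_1\right],\\
y_0&=z\Gamma^{\mathcal{IE}}x_0,\\
y_1&=\alpha z\Gamma^{\mathcal{II}}y_1+zQ\,\Gamma^{\mathcal{IE}}x_0.
\end{aligned}$$

Then $K^{\mathcal{EE}}=0$ and

$$g(\gamma)=z^2\left[P+\beta Q\,\frac{\alpha-z\gamma}{1-\alpha z\gamma}\right].$$

For $|z|,|\gamma|\le1$ we have $|g|\le1$, with equality only at $z=1$. There $g=1$ and $\partial_zg=3$. The scalar determinant is

$$(1-\alpha z\gamma^{\mathcal{II}})\left(1-\gamma^{\mathcal{EI}}\gamma^{\mathcal{IE}}g(\gamma^{\mathcal{II}})\right).$$

So Lemma 2 applies, and the scalar test holds with radii 1.

At $z=-1$, with radii $(1,1,1,\kappa)$, the left side of Eq. (13) equals

$$\beta\left[\alpha+\frac{(1-\alpha^2)\kappa}{1-\alpha\kappa}\right].$$

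The bracket exceeds 1 when $\kappa>1/(1+2\alpha)$. For any $\kappa\in(1/3,1]$, Eq. (13) therefore fails for suitable $\alpha$ and $\beta$ close to 1. By continuity it also fails at nearby points with $|z|<1$. Theorem 2 then supplies an unstable network.

*Theorem 3(c).* Take

$$x_0=zP\,\Gamma^{\mathcal{EI}}y_0,\qquad y_0=z\Gamma^{\mathcal{IE}}x_0,\tag{A.5}$$

together with

$$\begin{gathered}
y_1=z\Gamma^{\mathcal{IE}}x_1,\qquad x_2=z\Gamma^{\mathcal{EI}}y_1,\qquad x_3=z\Gamma^{\mathcal{EE}}x_1,\qquad y_2=z\Gamma^{\mathcal{IE}}x_3,\\
x_1=\varepsilon^{-1}z\left(\Gamma^{\mathcal{EE}}x_2-\Gamma^{\mathcal{EI}}y_2\right).
\end{gathered}$$

With $Z=\Gamma^{\mathcal{EI}}\Gamma^{\mathcal{IE}}$, elimination gives

$$\det L=\det(I-z^2PZ)\,\det\!\left(I-\varepsilon^{-1}z^3[\Gamma^{\mathcal{EE}},Z]\right).$$

For scalars the second factor is 1, so Lemma 2 applies and the scalar test holds. On a reciprocal network, $[C^{\mathcal{EE}},C^{\mathcal{EI}}C^{\mathcal{IE}}]$ is skew-adjoint and annihilates constants. Its norm therefore equals the spectral radius of $[\Gamma^{\mathcal{EE}},Z]$. If this exceeds $\varepsilon$, the second factor has a zero with $|z|<1$.

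*Theorem 3(d).* Let $A_0$ be an $n\times n$ diagonal matrix with distinct entries in $(-1,1)$. Let $Z_0$ be the $n\times n$ matrix with all entries $1/(2n)$. These two matrices have no common proper nonzero invariant subspace. For Hermitian contractions $A,Z$ define

$$\mathcal D(A,Z)=(I\otimes A-A_0\otimes I)^2+(I\otimes Z-Z_0\otimes I)^2,$$

so that $0\preceq\mathcal D\preceq8I$.

A null vector of $\mathcal D$ is a nonzero matrix $X$ with $A_0X=XA^T$ and $Z_0X=XZ^T$. Its range is invariant under $A_0$ and $Z_0$, so $X$ has rank $n$. By compactness there is $d>0$ with $\mathcal D\succeq dI$ whenever $A,Z$ have size less than $n$. Fix $1<\beta<1+d/8$.

Add to Eq. (A.5) the following equations for $n$-component variables, in which $A_0$ and $Z_0$ act on the components:

$$\begin{gathered}
\mathbf x'=z(\Gamma^{\mathcal{EE}}-A_0)\mathbf x,\qquad\mathbf y=z\Gamma^{\mathcal{IE}}\mathbf x,\\
\mathbf x''=z\Gamma^{\mathcal{EI}}\mathbf y-z^2Z_0\mathbf x,\qquad\mathbf y'=z\Gamma^{\mathcal{IE}}\mathbf x'',\\
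\mathbf x=\beta z^4\mathbf x-\tfrac18\left[z^3(\Gamma^{\mathcal{EE}}-A_0)\mathbf x'+z\Gamma^{\mathcal{EI}}\mathbf y'-z^2Z_0\mathbf x''\right].
\end{gathered}$$

They reduce to

$$\mathbf x=z^4\left[\beta I-\tfrac18\mathcal D(\Gamma^{\mathcal{EE}},\Gamma^{\mathcal{EI}}\Gamma^{\mathcal{IE}})\right]\mathbf x.$$

For sizes less than $n$, the eigenvalues of the bracket lie in $(0,1)$. This includes the scalar tuples 0 and 1, so Lemma 2 applies, and all the tuples in (d) are stable.

For $\Gamma^{\mathcal{EE}}=A_0$, $\Gamma^{\mathcal{EI}}=\Gamma^{\mathcal{IE}}=Z_0^{1/2}$ and $\Gamma^{\mathcal{II}}=0$, the matrix $X=I$ is a null vector of $\mathcal D$. This gives the multiplier $\beta^{1/4}>1$, and Lemma 1 supplies the network.

*The square in place of the cube (14).* With one spike per population, take

$$\begin{aligned}
x_0&=z\left[x_0-\tfrac1{32}(\Gamma^{\mathcal{EE}}-I)x_0+\tfrac18(\Gamma^{\mathcal{EI}}y_0-x_0)\right],\\
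y_0&=z\left[y_0+\tfrac18(\Gamma^{\mathcal{II}}-I)y_0+\tfrac18(\Gamma^{\mathcal{IE}}x_0-y_0)\right].
\end{aligned}$$

For scalars, the multipliers are the eigenvalues of

$$I-\frac18\begin{pmatrix}(3+\gamma_{\mathcal E})/4&-\sigma\\-\sigma&2-\gamma_{\mathcal I}\end{pmatrix}.$$

They equal $29/32$ and $3/4$ at the tuple 0, and $1$ and $3/4$ at the tuple 1, so Lemma 2 applies. If $\gamma_{\mathcal E}=\gamma_{\mathcal I}\in(-1,1)$, the diagonal entries of the $2\times2$ array are positive with product greater than 1. The whole open square is therefore stable. If instead $\gamma_{\mathcal E}=0$ and $\gamma_{\mathcal I},\sigma$ are close to 1, the array has negative determinant. One multiplier then exceeds 1, and by Theorem 1 it occurs on a reciprocal network.
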